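\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{known}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bP}{\bar{\Phi}}
\newcommand{\one}{\mathbf{1}}

\title{Series Expansion of Probability of Correct Selection, Uniformly in the Number of Alternatives, the Gaps and the Sampling Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper develops finite sample expansions of the Probability of Correct Selection (PCS) in Ranking and Selection. Shi, Peng and Tuffin (2024) obtained a Bahadur-Rao type series for a fixed problem, fixed sampling ratios and a growing budget. We bound the error of that series at every budget and every order, with constants that do not depend on the number of alternatives, the smallness of the gaps or the sampling ratios. No density is required. The bound involves one explicit index of the allocation, and we prove that the series is uniformly valid on a family of allocations if and only if this index is bounded on it. For Gaussian outputs, minimizing the series of even order $\ell$ yields the least error probability $\alpha^*$ of any static allocation up to a factor $1+\mathcal O(\log^{-\ell-1}(1/\alpha^*))$, however many alternatives there are. As an extension, we give a second expansion, a one-dimensional integral, that covers low-confidence scenarios, lattice outputs and all sampling ratios. For log-concave outputs its error constant is absolute.
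\end{abstract}

\section{Introduction}
In fixed-budget Ranking and Selection (R\&S), $T$ simulation replications are divided among $k$ alternatives, and the alternative with the largest sample mean is selected. An allocation is judged by its probability of correct selection (PCS). Since PCS rarely has a closed form, allocation rules are derived from approximations of it. This paper asks when those approximations have a small relative error.

The optimal computing budget allocation (OCBA) of Chen et al.\ (2000) starts from the Bonferroni bound for Gaussian outputs. Glynn and Juneja (2004) identify the exponential rate of $1-P\{CS\}$ for light-tailed outputs and define the rate optimal allocation (ROA). Shi, Peng and Tuffin (2024), whose work is the closest to ours, refine the rate to a full asymptotic series with one summand for each sub-optimal alternative. They assume densities of bounded variation, and they use the series to design a finite budget allocation (FCBA).

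Their theorem is a limit statement: the distributions, $k$, the sampling ratios and the order $\ell$ are fixed, and the remainder may depend on all of them. A budget, however, is limited precisely when $k$ is large or the gaps are small relative to it. The sampling ratios must also degenerate as $k$ grows. The theorem gives no guarantee in these situations.

In this work, we replace the limit statement by an inequality (Theorem~\ref{thm:main}). Let $V$ be the leading term of the series. Let $p_1$ be the sampling ratio of the best alternative and $p_{(1)}\ge\dots\ge p_{(k-1)}$ those of the others. For small $V$, the relative error of the series of order $\ell$ is at most
\begin{equation}\label{eq:intro}
\left(\frac{C(\ell+1)}{\log(1/V)}\right)^{\ell+1}+C\,V^{c/(1+B)},\qquad B:=\max_{1\le s\le k-1}\frac{p_{(s)}}{p_1}\log s .
\end{equation}
The constants depend only on a regularity parameter of the individual output distributions and on a bound for the range of the means. The index $B$ is the right one: the series is accurate once $\log(1/V)$ is a large multiple of $1+B$, and for every allocation with $k\ge3$ it can fail while $\log(1/V)$ is of order $B$ (Theorem~\ref{thm:sharp}). The index is bounded for the ROA, and equals $\log(k-1)$ for equal allocation.

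Two further results follow. For Gaussian outputs, the allocation targeted by FCBA nearly minimizes the exact error probability over all static allocations, uniformly in $k$ (Theorem~\ref{thm:alloc}). Shi et al.\ had shown that it converges to the ROA for a fixed problem. Where the sum of pairwise terms fails, a one-dimensional integral has relative error $(C(\ell+1)/n)^{\ell+1}$, with $n$ the smallest sample size and no condition on $k$, $V$ or $B$ (Theorem~\ref{thm:integral}).

Within R\&S, Cao et al.\ (2023) propose a budget-dependent version of OCBA, and Wu and Chen (2026) use sharp lattice asymptotics to locate least favorable configurations for binomial populations. Li and Wan (2026) show that an adaptive procedure tracking the ROA need not inherit its error exponent. Our guarantees concern static allocations only. We know of no earlier expansion of PCS whose relative error is uniform in $k$, the gaps and the ratios.

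Our work also draws on three other literatures. First, expansions for a single sum are classical (Daniels 1954, 1987; Bahadur and Rao 1960; Robinson 1982; Jensen 1995), as is their uniformity for log-concave densities (Jensen 1991). We rederive them only to control the constants, and claim no novelty for their form. Second, the product of a correlation and a logarithm governs Gaussian extremes (Berman 1964; Mittal and Ylvisaker 1975); see Proschan and Shaw (2011) for the Bonferroni procedure with dependent normal statistics. The index $B$ is a counterpart for unequal, non-Gaussian comparisons, and our key estimate is modeled on the hypercontractive inequality of Nelson (1973). Third, the idea of conditioning on the best alternative goes back to Bechhofer (1954). In random coding, where all competitors have the same law, it has been combined with sharp tail estimates by Scarlett et al.\ (2014) and Honda (2017).

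Section~\ref{sec:main} states the main results and Section~\ref{sec:method} proves the expansion. Section~\ref{sec:alloc} treats allocation, Section~\ref{sec:ext} treats low-confidence scenarios, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendix.

\section{Setting and Main Results}\label{sec:main}
We fix notation, describe the problem and the known expansion, and then state the uniform expansion and its converse.

\subsection{Notations}
Let $[k]=\{1,\dots,k\}$ and $[k]_-=[k]\setminus\{1\}$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the parameter $K$ introduced below, and in particular not on $\ell$. We write $x\asymp y$ if $cy\le x\le Cy$. Let $\xi$ be a standard normal variable, with density $\phi$ and tail function $\bP$.

Suppose $W$ has mean zero, variance one and cumulant generating function (CGF) $\psi$, and $a$ is analytic at $0$. The \emph{polynomials of $(W,a)$} are defined by
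\begin{equation}\label{eq:H}
a(\varepsilon z)\exp\{\varepsilon^{-2}\psi(\varepsilon z)-z^2/2\}=\sum_{r\ge0}\varepsilon^rH_r(z).
\end{equation}
The left side is unchanged under $(\varepsilon,z)\mapsto(-\varepsilon,-z)$, so $H_r$ has the parity of $r$. We will use the elementary inequalities
\begin{equation}\label{eq:elem}
e^{-y}\le (m/y)^m,\qquad y^{1-\theta}\le (y+y_0)\,y_0^{-\theta}\qquad(y,y_0,m>0,\ 0\le\theta\le1).
\end{equation}

\subsection{Ranking and Selection}
Alternative $i\in[k]$ has output $X_i$ with mean $m_i$ and CGF $\Lambda_i$, finite near $0$. We assume $m_1>m_j$ for $j\in[k]_-$ and put $\underline m=\min_im_i$. Alternative $i$ receives $T_i=p_iT\ge1$ replications, with sample mean $\bar X_i$. All replications are independent, and
\[
1-P\{CS\}=P\Big(\bar X_1\le\max_{j\in[k]_-}\bar X_j\Big).
\]
For $x$ interior to the range of $\Lambda_i'$, let $\lambda_i(x)$ solve $\Lambda_i'(\lambda)=x$. Set $I_i(x)=x\lambda_i(x)-\Lambda_i(\lambda_i(x))$ and $\sigma_i^2(x)=\Lambda_i''(\lambda_i(x))$. The tilted variable $Z_{i,x}$ has law $e^{I_i(x)+\lambda_i(x)(y-x)}P(X_i\in dy)$, mean $x$ and variance $\sigma_i^2(x)$. We write $\bar Z_{i,x}$ for the mean of $T_i$ independent copies.

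Fix $K\ge2$. The following conditions are imposed on every $i\in[k]$.
\begin{assumption}[Light tails]\label{ass:light}
We have $m_1-\underline m\le K$, and $D:=[\underline m-1/K,\,m_1+1/K]$ is interior to the range of $\Lambda_i'$. For $x\in D$, $\sigma_i(x)\ge1/K$ and $\E\exp\{|Z_{i,x}-x|/K\}\le2$.
\end{assumption}
\begin{assumption}[Cram\'er's condition]\label{ass:cramer}
$|\E e^{\ii tX_i}|\le1-1/K$ for $|t|\ge1$.
\end{assumption}

Shi et al.\ (2024) assume that $[\underline m,m_1]$ is interior to the range of each $\Lambda_i'$ and that each $X_i$ has a density of bounded variation. Every such problem satisfies our assumptions for some $K$, by compactness and the Riemann-Lebesgue lemma. Assumption~\ref{ass:cramer} also admits unbounded densities and mixed laws, such as a waiting time with an atom at zero.

For $j\in[k]_-$, let $\mu_j\in(m_j,m_1)$ minimize $p_1I_1+p_jI_j$. The minimum $G_j(p_1,p_j)$ is the rate of Glynn and Juneja (2004). Define
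\begin{gather*}
L_j=TG_j(p_1,p_j),\qquad \tilde\sigma_{1,j}^2=\frac{\sigma_1^2(\mu_j)}{p_1}+\frac{\sigma_j^2(\mu_j)}{p_j},\\
u_j=\lambda_j(\mu_j)p_j\tilde\sigma_{1,j}\sqrt T,\qquad W_j=\sqrt T\,(\bar Z_{j,\mu_j}-\bar Z_{1,\mu_j})/\tilde\sigma_{1,j}.
\end{gather*}
Let $c_{j,l}=T^l\,\E H_{2l}(\ii\xi)$, where $H_r$ are the polynomials of $(W_j,(1+z/u_j)^{-1})$. For fixed ratios, \eqref{eq:H} depends on $\varepsilon$ and $T$ only through $\varepsilon/\sqrt T$, so $c_{j,l}$ is free of $T$. Finally, put
\[
V_j=\frac{e^{-L_j}}{\sqrt{2\pi}\,u_j},\qquad V=\sum_{j\in[k]_-}V_j,\qquad
V^{(\ell)}=\sum_{j\in[k]_-}V_j\Big(1+\sum_{l=1}^\ell\frac{c_{j,l}}{T^l}\Big).
\]

\begin{known}[Shi, Peng and Tuffin 2024]
Fix $k$, $\ell$, positive sampling ratios and distributions satisfying their assumptions. Then $1-P\{CS\}=V^{(\ell)}+V\cdot\mathcal O(T^{-\ell-1})$ as $T\to\infty$, where the implied constant may depend on everything that was fixed.
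\end{known}

\subsection{The Uniform Bahadur-Rao Type Expansion}
Let $B=B(\bm p)$ be the index in \eqref{eq:intro}. It vanishes when $k=2$.

\begin{theorem}[Main]\label{thm:main}
Under Assumptions~\ref{ass:light} and~\ref{ass:cramer}, there are $C,c>0$ depending only on $K$ such that, for all $k\ge2$, all $T_1,\dots,T_k\ge1$ and all $\ell\ge0$,
\[
\big|1-P\{CS\}-V^{(\ell)}\big|\le\sum_{j\in[k]_-}V_j\left(\frac{C(\ell+1)}{T\,G_j(p_1,p_j)}\right)^{\ell+1}+C\,V^{1+c/(1+B)}.
\]
\end{theorem}

For a fixed problem with fixed ratios, $V^{c/(1+B)}$ is exponentially small in $T$. Hence the theorem of Shi et al.\ follows, without their density assumption.

We show below that $u_j^2\asymp L_j$. Thus $V\ge ce^{-3L_j/2}$, and $L_j\ge\frac12\log(1/V)$ for every $j$ once $V\le c$. This gives \eqref{eq:intro}. If $\ell+1$ is taken to be a small multiple of $\log(1/V)$, the whole relative error is at most $CV^{c/(1+B)}$.

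The next theorem shows that the dependence on $B$ is necessary, for every allocation and in every location family.

\begin{theorem}[Converse]\label{thm:sharp}
Let $X$ have mean zero, have a finite CGF near $0$, and satisfy $\sup_{|t|\ge1}|\E e^{\ii tX}|<1$. Let $\bm p$ be any vector of positive rational sampling ratios with $k\ge3$. For all large $T$ with integer $p_iT$, there are means $m_i$ such that the outputs $X_i\overset{d}{=}X+m_i$ satisfy
\[
V\le2e^{-c_0B(\bm p)}\qquad\text{and}\qquad 1-P\{CS\}\le0.95\,V .
\]
Here $c_0>0$ is absolute, and Assumptions~\ref{ass:light} and~\ref{ass:cramer} hold with a $K$ depending only on the law of $X$.
\end{theorem}

For fixed $\ell$, Proposition~\ref{prop:binary} below gives $V^{(\ell)}/V\to1$ uniformly as $V\to0$. The two theorems therefore yield an exact criterion. Fix $\ell$, a large $K$ and a family of rational ratio vectors of arbitrary dimensions. Then $(1-P\{CS\})/V^{(\ell)}\to1$ as $V\to0$, uniformly over the family and over all problems with parameter $K$, \emph{if and only if $B$ is bounded on the family}.

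\begin{example}[Rate optimal allocation]
The ROA satisfies $\sum_{j\in[k]_-}I_1(\mu_j)/I_j(\mu_j)=1$ (Glynn and Juneja 2004). Since $p_1\lambda_1(\mu_j)=-p_j\lambda_j(\mu_j)$, Lemma~\ref{lem:tilt}(a) below gives $I_1(\mu_j)/I_j(\mu_j)\asymp(p_j/p_1)^2$. Hence $p_{(s)}/p_1\le C/\sqrt s$ and $B\le C$ for every $k$.
\end{example}

\begin{example}[Gaussian]\label{ex:gauss}
If $X_i\sim N(m_i,\sigma_i^2)$, then $u_j^2=2L_j=(m_1-m_j)^2/(\sigma_1^2/T_1+\sigma_j^2/T_j)$ and $c_{j,l}/T^l=(-1)^l(2l-1)!!/u_j^{2l}$. The series diverges at every fixed budget. Moreover,
\begin{equation}\label{eq:mills}
\bP(u)=\phi(u)\int_0^\infty e^{-uy-y^2/2}dy=\frac{\phi(u)}{u}\int_0^\infty e^{-y-y^2/(2u^2)}dy .
\end{equation}
Expanding $e^{-y^2/(2u^2)}$ shows that truncations of even order lie above $\bP(u_j)$ and those of odd order lie below it. For $k=2$ and $2\ell+3\le L_2$, the error is therefore at least $\frac12V_2(2\ell+1)!!/u_2^{2\ell+2}\ge V_2(c(\ell+1)/L_2)^{\ell+1}$. So the first error term in Theorem~\ref{thm:main} is sharp up to the value of $C$.
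\end{example}

\section{Approximation Methodology}\label{sec:method}
Write $q_j(x)=P(\bar X_j\ge x)$, $P_j=P(\bar X_1\le\bar X_j)=\E q_j(\bar X_1)$ and $U=\sum_{j\in[k]_-}P_j$. After collecting estimates for one sample mean, we expand each $P_j$. We then bound the gap between $U$ and $1-P\{CS\}$, which is where uniformity in $k$ is decided.

\subsection{Tilted Sample Means}
\begin{lemma}\label{lem:tilt}
Under Assumption~\ref{ass:light}, the following hold for $i\in[k]$ and $x\in D$.
\begin{enumerate}
\item[(a)] $\sigma_i(x)\asymp1$, $|\lambda_i(x)|\asymp|x-m_i|\le C$ and $I_i(x)\asymp\lambda_i(x)^2$.
\item[(b)] For some $\delta=\delta(K)>0$, the CGF $\kappa$ of $(Z_{i,x}-x)/\sigma_i(x)$ is analytic on $|z|\le\delta$, and $|\kappa(z)-z^2/2|\le|z|^2/4$ there.
\item[(c)] If $t\ge T_i|\lambda_i(x)|/2$, then $\sup_y\E e^{-t|\bar Z_{i,x}-y|}\le C(1+T_iI_i(x))^{-1/2}$.
\item[(d)] Under Assumption~\ref{ass:cramer}, for each $t_0>0$ there is $c(K,t_0)>0$ with $|\E e^{\ii tZ_{i,x}}|\le e^{-c(K,t_0)}$ for $|t|\ge t_0$.
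\end{enumerate}
\end{lemma}

Call a standardized variable $W$ \emph{$R$-regular} if its CGF is analytic on $|z|\le R$ and satisfies $|\psi(z)-z^2/2|\le|z|^2/4$ there. In that case $|\E e^{\ii tW}|\le e^{-t^2/4}$ for $|t|\le R$. The next lemma tracks the dependence on the order of expansion.

\begin{lemma}\label{lem:cauchy}
Let $W$ be $R$-regular and $0<R'\le R$. Let $a$ be analytic on $|z|\le R'$, with $|a|\le2$ on this disk and on the segment $\ii[-R/2,R/2]$. For $M\ge1$ and real $t$, the polynomials of $(W,a)$ satisfy
\[
\Big|\one\{|t|\le R/2\}\,a(\ii t)\,\E e^{\ii tW}-e^{-t^2/2}\sum_{r<M}H_r(\ii t)\Big|\le6\Big(\frac{2|t|}{R'}\Big)^Me^{-t^2/4}.
\]
The integral of the right side against $(1+1/|t|)\,dt$ is at most $(CM/R'^2)^{M/2}$, with $C$ absolute.
\end{lemma}

The following inversion formula takes the place of a density.

\begin{lemma}\label{lem:invert}
Let $N\ge1$ and $R=\delta\sqrt N$. Let $W$ be $R$-regular with $|\E e^{\ii tW}|\le e^{-2\gamma N}$ for $|t|>R/2$, where $\gamma>0$. If $0<|u|\le C_0\sqrt N$, then
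\[
\left|\E\big[e^{-uW}(\one\{W\ge0\}-\one\{u<0\})\big]-\frac1{2\pi}\int_{|t|\le R/2}\frac{\E e^{\ii tW}}{u+\ii t}\,dt\right|\le\frac{Ce^{-cN}}{1+|u|},
\]
with constants depending only on $\delta$, $\gamma$ and $C_0$.
\end{lemma}

\subsection{Probability of Incorrect Binary Comparison}
\begin{proposition}\label{prop:binary}
Under Assumptions~\ref{ass:light} and~\ref{ass:cramer}, $u_j^2\asymp L_j$, and for all $T_1,T_j\ge1$ and $\ell\ge0$,
\[
\Big|P_j-V_j\Big(1+\sum_{l=1}^\ell\frac{c_{j,l}}{T^l}\Big)\Big|\le V_j\Big(\frac{C(\ell+1)}{L_j}\Big)^{\ell+1}.
\]
\end{proposition}
\begin{proof}
All functions are evaluated at $\mu_j$, where $T_1\lambda_1=-T_j\lambda_j$. Tilting both samples to $\mu_j$, as Shi et al.\ do, gives
\begin{equation}\label{eq:pair}
P_j=e^{-L_j}\,\E\big[e^{-u_jW_j}\one\{W_j\ge0\}\big].
\end{equation}
Let $N=\min\{T_1,T_j\}$. By Lemma~\ref{lem:tilt}(a),
\[
u_j^2=T_1\lambda_1^2\sigma_1^2+T_j\lambda_j^2\sigma_j^2\asymp L_j\le\min\{T_1I_1(m_j),T_jI_j(m_1)\}\le CN .
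\]
The CGF of $W_j$ is $T_j\kappa_j(\theta_jz/\sqrt{T_j})+T_1\kappa_1(-\theta_1z/\sqrt{T_1})$, where $\theta_i^2=\sigma_i^2/(p_i\tilde\sigma_{1,j}^2)$ and $\theta_1^2+\theta_j^2=1$. So $W_j$ is $R$-regular with $R=\delta\sqrt N$. An index $i\in\{1,j\}$ with $T_i=N$ has $\theta_i\ge c$. Applying Lemma~\ref{lem:tilt}(d) to its $N$ replications gives $|\E e^{\ii tW_j}|\le e^{-cN}$ for $|t|>R/2$. With $a(z)=(1+z/u_j)^{-1}$, Lemma~\ref{lem:invert} yields
\[
\left|\frac{P_j}{V_j}-\frac1{\sqrt{2\pi}}\int_{|t|\le R/2}a(\ii t)\,\E e^{\ii tW_j}dt\right|\le Ce^{-cN}\le Ce^{-cL_j}.
\]
Now apply Lemma~\ref{lem:cauchy} with $M=2\ell+2$ and $R'=\min\{R,u_j/2\}\ge c\sqrt{L_j}$. The odd polynomials integrate to zero, and $H_{2l}$ contributes $c_{j,l}/T^l$. The term $Ce^{-cL_j}$ is absorbed by \eqref{eq:elem}.
\end{proof}

\subsection{Probability of Incorrect Multiple Comparison}
Given $\bar X_1$, the comparisons are independent. Two of them therefore fail together with probability $\E[q_i(\bar X_1)q_j(\bar X_1)]\le\|q_i\|\|q_j\|$, where $\|q_j\|^2:=\E q_j(\bar X_1)^2$. We need to bound $\|q_j\|$ up to a constant factor. Let
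\[
g(y)=e^{-y}/\sqrt{1+y},\qquad v_j=g(L_j),\qquad r_j=T_j/T_1 .
\]

\begin{proposition}\label{prop:double}
Under Assumption~\ref{ass:light}, there is $C_1=C_1(K)$ such that
\[
P_j\le Cv_j,\qquad\|q_j\|^2\le Cv_j^{1+\beta_j},\qquad\text{where }\beta_j=\frac1{1+C_1r_j}.
\]
\end{proposition}
\begin{proof}
By \eqref{eq:pair}, $P_j\le e^{-L_j}\E e^{-t|\bar Z_{j,\mu_j}-\bar Z_{1,\mu_j}|}$ with $t=T_j\lambda_j(\mu_j)=T_1|\lambda_1(\mu_j)|$. One of the two indices has $T_iI_i(\mu_j)\ge L_j/2$. Conditioning on the other sample and using Lemma~\ref{lem:tilt}(c) gives the first bound.

Next, $\|q_j\|^2=P(\bar X_1\le\bar X_j,\ \bar X_1\le\bar X_j')$, where $\bar X_j'$ is an independent copy of $\bar X_j$. Let $x\in(m_j,m_1)$ minimize $T_1I_1+2T_jI_j$. Put $A_i=T_iI_i(x)$ and $t=T_j\lambda_j(x)=-T_1\lambda_1(x)/2$. Tilting the three samples to $x$ gives
\[
\|q_j\|^2\le e^{-A_1-2A_j}\,\E\Big[e^{-t|\bar Z_{j,x}-\bar Z_{1,x}|}\,e^{-t|\bar Z'_{j,x}-\bar Z_{1,x}|}\Big].
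\]
By Lemma~\ref{lem:tilt}(c), integrating out $\bar Z'_{j,x}$ yields a factor $C(1+A_j)^{-1/2}$. As in the first paragraph, the remaining expectation is at most $C(1+\max\{A_1,A_j\})^{-1/2}$. Hence
\[
\|q_j\|^2\le C\,g(A_j)\,g(A_1+A_j).
\]
The definition of $L_j$ gives $A_1+A_j\ge L_j$. By Lemma~\ref{lem:tilt}(a), $A_1/A_j\asymp T_1\lambda_1(x)^2/(T_j\lambda_j(x)^2)=4r_j$. Choose $C_1$ so that $A_1\le C_1r_jA_j$. Then $A_j\ge\beta_jL_j$. Finally, $g$ is decreasing, and $(1+y)^\beta\le1+\beta y$ gives $g(\beta y)\le g(y)^\beta$ for $\beta\in[0,1]$.
\end{proof}

\begin{proposition}\label{prop:union}
Under Assumption~\ref{ass:light}, with $v=\sum_{j\in[k]_-}v_j$,
\[
0\le U-(1-P\{CS\})\le C\,v^{1+c/(1+B)}.
\]
\end{proposition}
\begin{proof}
The left inequality is the union bound. Put $L=\log(1/v)$. If $L\le4C_1B$, then $v^{c/(1+B)}\ge e^{-4C_1c}$, and the claim follows from $U\le Cv$. Assume $L>4C_1B$, so that $v<1$.

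Let $s_j$ be the rank of $j$ when $[k]_-$ is sorted by decreasing sample size, with ties broken arbitrarily. Then $r_j\log s_j\le B$. Use Proposition~\ref{prop:double} and \eqref{eq:elem} with $\theta=(1-\beta_j)/2$ and $y_0=v/s_j^2$:
\[
\|q_j\|\le Cv_j^{1-\theta}\le C\big(v_j+v/s_j^2\big)\exp\{\theta(L+2\log s_j)\}.
\]
Since $1-\beta_j=C_1r_j\beta_j$, the exponent equals
\[
\frac L2-\beta_j\Big(\frac L2-C_1r_j\log s_j\Big)\le\frac L2-\frac{\beta_jL}4 .
\]
We have $\sum_j(v_j+v/s_j^2)\le3v$. If $s_j\ge2$, then $r_j\le2B$ and $\beta_j\ge\beta:=1/(1+2C_1B)$. Therefore
\[
\sum_{j\in[k]_-}\|q_j\|\le Cv^{1/2},\qquad\sum_{j:\,s_j\ge2}\|q_j\|\le Cv^{1/2+\beta/4}.
\]
Every pair of distinct sub-optimal alternatives contains one of rank at least two. The second Bonferroni inequality now gives
\[
U-(1-P\{CS\})\le\sum_{2\le i<j\le k}\|q_i\|\|q_j\|\le Cv^{1+\beta/4},
\]
and $\beta/4\ge c/(1+B)$.
\end{proof}

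\subsection{Proof of Theorem~\ref{thm:main}}
Summing Proposition~\ref{prop:binary} over $j$ bounds $|U-V^{(\ell)}|$ by the first error term. Since $u_j^2\asymp L_j$, we have $v_j\le CV_j$ and so $v\le CV$. Proposition~\ref{prop:union} then bounds $U-(1-P\{CS\})$ by the second error term. \qed

\section{Allocation Policy}\label{sec:alloc}
In this section $X_i\sim N(m_i,\sigma_i^2)$. As is customary for OCBA, the sample sizes may be any positive reals with sum $T$, and $\bar X_i\sim N(m_i,\sigma_i^2/T_i)$. Let $\alpha^*$ be the infimum of $1-P\{CS\}$ over all such allocations. For even $\ell$, let $\bm p^{(\ell,T)}$ minimize $V^{(\ell)}$. This is the allocation targeted by FCBA($\ell$) of Shi et al.\ (2024).

Theorem~\ref{thm:main} alone does not show that $\bm p^{(\ell,T)}$ is nearly optimal. By Theorem~\ref{thm:sharp}, an allocation with large $B$ can perform better than the series predicts. We show that such an allocation can be repaired by moving replications to the best alternative.

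\begin{theorem}\label{thm:alloc}
Suppose $\sigma_1\le K\sigma_j$ for all $j$. There are $\alpha_0,C,c>0$ depending only on $K$ such that the following holds for all $k$, $T$ and means. If an allocation has $1-P\{CS\}=\alpha\le\alpha_0$, then some allocation with the same budget has $U\le\alpha(1+C\alpha^c)$. Consequently, if $\alpha^*<\alpha_0$ and $\ell$ is even, then under $\bm p^{(\ell,T)}$,
\[
\alpha^*\le1-P\{CS\}\le\alpha^*\left(1+\Big(\frac{C(\ell+1)}{\log(1/\alpha^*)}\Big)^{\ell+1}\right).
\]
\end{theorem}

Theorem~\ref{thm:alloc} compares the error probabilities themselves, whereas rate optimality compares only their logarithms. It also shows that a minimizer of the Bonferroni bound $U$, the starting point of OCBA, is optimal up to the factor $1+C(\alpha^*)^c$.

\section{Extension to Low-Confidence Scenarios and Lattice Outputs}\label{sec:ext}
In the low-confidence scenarios of Peng et al.\ (2015), $V$ is not small and Theorem~\ref{thm:main} is uninformative. Shi et al.\ (2024) address them with an inclusion-exclusion formula that can have exponentially many terms, and they justify it for a fixed problem as $T\to\infty$. We start instead from the identity
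\begin{equation}\label{eq:exact}
1-P\{CS\}=\E Q(\bar X_1),\qquad Q(x)=1-\prod_{j\in[k]_-}(1-q_j(x)).
\end{equation}
Relative errors in the $q_j$ do not accumulate in $Q$, whatever the value of $k$. We work under either of two conditions.

\begin{assumption}\label{ass:mixed}
Assumption~\ref{ass:light} holds. Each $X_i$ either satisfies Assumption~\ref{ass:cramer} or lives on a translate of $h_i\mathbb Z$, with $1/K\le h_i\le K$ and $|\E e^{\ii tX_i}|\le1-1/K$ for $1/h_i\le|t|\le\pi/h_i$.
\end{assumption}
\begin{assumption}\label{ass:lc}
Each $X_i$ has a log-concave density. The means, variances and supports are unrestricted.
\end{assumption}

Put $h_i=0$ for non-lattice alternatives. Let $Y_{i,x}=\sqrt{T_i}(\bar Z_{i,x}-x)/\sigma_i(x)$. For the best alternative we use the saddlepoint series of Daniels (1954),
\[
\hat f(x)=\frac{\sqrt{T_1}\,e^{-T_1I_1(x)}}{\sqrt{2\pi}\,\sigma_1(x)}\sum_{l=0}^\ell\E H_{2l}(\ii\xi),
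\]
where $H_r$ are the polynomials of $(Y_{1,x},1)$. The reference measure $\nu$ is Lebesgue measure if $h_1=0$. Otherwise it puts mass $h_1/T_1$ on each point of the lattice of $\bar X_1$.

For the other alternatives we use a tail expansion with the continuity correction of Daniels (1987). Define
\[
\mathcal E_0(u)=e^{u^2/2}\big(\bP(u)-\one\{u<0\}\big),\qquad\mathcal E_{m+1}(u)=\E(\ii\xi)^m/\sqrt{2\pi}-u\,\mathcal E_m(u).
\]
These functions are right-continuous. Fourier inversion and induction on $m$ give
\begin{equation}\label{eq:esscher}
\mathcal E_m(u)=\frac1{2\pi}\int_{\mathbb R}\frac{(\ii t)^me^{-t^2/2}}{u+\ii t}\,dt\qquad(u\ne0).
\end{equation}
Given $j$ and $x$, let $x^\circ=x$ if $h_j=0$. Otherwise let $x^\circ+h_j/(2T_j)$ be the least point of the lattice of $\bar X_j$ that is at least $x$. Put
\[
u=\lambda_j(x^\circ)\sigma_j(x^\circ)\sqrt{T_j},\qquad\eta=\frac{h_j}{\sigma_j(x^\circ)\sqrt{T_j}},\qquad a(z)=\frac{\eta(u+z)}{2\sinh(\eta(u+z)/2)},
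\]
with $a\equiv1$ if $\eta=0$. Take the polynomials of $(Y_{j,x^\circ},a)$, and let $J_M$ be the result of replacing each $z^m$ by $\mathcal E_m(u)$ in $\sum_{r<M}H_r(z)$. Let $\hat q_j(x)$ be the point of $[0,1]$ nearest to
\[
\one\{u<0\}+e^{-T_jI_j(x^\circ)}J_{2\ell+2}.
\]
Under Assumption~\ref{ass:mixed}, let $D'=[\underline m-1/(2K),\,m_1+1/(2K)]$. Under Assumption~\ref{ass:lc}, let $D'$ be the interior of the support of $X_1$, and set $\hat q_j(x)=q_j(x)\in\{0,1\}$ when $x$ is not interior to the support of $X_j$.

\begin{theorem}\label{thm:integral}
Let $n=\min_iT_i$ and
\[
A_\ell=\int_{D'}\Big(1-\prod_{j\in[k]_-}(1-\hat q_j(x))\Big)\hat f(x)\,\nu(dx).
\]
For all $k\ge2$, all $\ell\ge0$ and all allocations with $n\ge C(\ell+1)$,
\[
\left|\frac{A_\ell}{1-P\{CS\}}-1\right|\le\Big(\frac{C(\ell+1)}{n}\Big)^{\ell+1}.
\]
The constant $C$ depends only on $K$ under Assumption~\ref{ass:mixed}, and is absolute under Assumption~\ref{ass:lc}.
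\end{theorem}

Taking $\ell+1=\lfloor n/(eC)\rfloor$ makes the relative error exponentially small in $n$. Each evaluation of the integrand takes a number of operations linear in $k$. Bernoulli, Poisson and geometric outputs are covered, and they may be mixed with continuous ones.

\section{Conclusions}\label{sec:concl}
The Bahadur-Rao type series for PCS is accurate whenever $\log(1/V)$ is large compared with $1+B$, regardless of the number of alternatives and the smallness of the gaps. The order of this threshold cannot be lowered for any allocation. Below the threshold, a one-dimensional integral retains every order of accuracy. For Gaussian outputs, minimizing the series is nearly optimal for the exact PCS. We have not computed numerical values for the constants, and we have not treated common random numbers or data-dependent allocations.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
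\item Bahadur RR, Ranga Rao R (1960) On deviations of the sample mean. \emph{Ann. Math. Statist.} 31.
\item Bechhofer RE (1954) A single-sample multiple decision procedure for ranking means of normal populations with known variances. \emph{Ann. Math. Statist.} 25.
\item Berman SM (1964) Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35.
\item Cao Z, Wang H, Chew EP, Li H, Tan KC (2023) A budget-adaptive allocation rule for optimal computing budget allocation. arXiv:2304.02377.
\item Chen CH, Lin J, Y\"ucesan E, Chick SE (2000) Simulation budget allocation for further enhancing the efficiency of ordinal optimization. \emph{Discrete Event Dyn. Syst.} 10.
\item Daniels HE (1954) Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25.
\item Daniels HE (1987) Tail probability approximations. \emph{Internat. Statist. Rev.} 55.
\item Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. \emph{Proc. Winter Simulation Conf.}
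\item Honda J (2017) Comprehensive analysis on exact asymptotics of random coding error probability. arXiv:1707.04401.
\item Jensen JL (1991) Uniform saddlepoint approximations and log-concave densities. \emph{J. Roy. Statist. Soc. B} 53.
\item Jensen JL (1995) \emph{Saddlepoint Approximations}. Oxford University Press.
\item Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.
\item Lov\'asz L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.
\item Mittal Y, Ylvisaker D (1975) Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3.
\item Nelson E (1973) The free Markoff field. \emph{J. Funct. Anal.} 12.
\item Peng Y, Chen CH, Fu MC, Hu JQ (2015) Non-monotonicity of probability of correct selection. \emph{Proc. Winter Simulation Conf.}
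\item Proschan MA, Shaw PA (2011) Asymptotics of Bonferroni for dependent normal test statistics. \emph{Statist. Probab. Lett.} 81.
\item Robinson J (1982) Saddlepoint approximations for permutation tests and confidence intervals. \emph{J. Roy. Statist. Soc. B} 44.
\item Scarlett J, Martinez A, Guill\'en i F\`abregas A (2014) The saddlepoint approximation: Unified random coding asymptotics for fixed and varying rates. arXiv:1402.3941.
\item Shi X, Peng Y, Tuffin B (2024) Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection. arXiv:2411.10695.
\item Slepian D (1962) The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41.
\item Wu Y, Chen P (2026) Least-favorable location for binomial top-$t$ selection. arXiv:2609.03466.
\end{list}}

\appendix
\section{Proofs of Lemmas and Theorems}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
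We drop the index $i$ from functions and variables.

(a) On $D$ we have $I'=\lambda$, $\lambda'=\sigma^{-2}$ and $1/K\le\sigma\le2K$. Integrate from the mean, where $I$ and $\lambda$ vanish. The length of $D$ is at most $K+1$.

(b) The standardized variable $Y$ has $\E e^{c|Y|}\le2$. Hence $|\E e^{zY}-1-z^2/2|\le C|z|^3$ for $|z|\le c/2$. Take logarithms on a smaller disk.

(c) The Berry-Esseen theorem gives $P(|\bar Z_x-y|\le s)\le C(s\sqrt{T_i}+1/\sqrt{T_i})$. If $\lambda(x)\ne0$, then by (a),
\[
\E e^{-t|\bar Z_x-y|}=\int_0^\infty e^{-s}P(|\bar Z_x-y|\le s/t)\,ds\le C\Big(\frac{\sqrt{T_i}}t+\frac1{\sqrt{T_i}}\Big)\le\frac C{\sqrt{T_iI(x)}}.
\]
The expectation is also at most one, which gives the claim in all cases.

(d) The density of $Z_x$ with respect to the law of $X$ is at least $e^{-C|y-x|}$. Assumption~\ref{ass:light}, applied at the mean, gives $b=b(K)$ with $P(|X-x|>b)\le1/(8K)$. Let primes denote independent copies. For $|t|\ge1$,
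\[
1-|\E e^{\ii tZ_x}|^2=\E[1-\cos t(Z_x-Z_x')]\ge e^{-2Cb}\Big(\E[1-\cos t(X-X')]-\frac1{2K}\Big)\ge\frac{e^{-2Cb}}{2K}.
\]
For $t_0\le|t|<1$, double $t$ until $|t|\in[1,2]$, using $1-\cos2y\le4(1-\cos y)$ at each step.

For a lattice alternative in Assumption~\ref{ass:mixed}, the same argument applies on $1/h\le|t|\le\pi/h$. Doubling into $[1/h,2/h]$ then proves (d) for $t_0\le|t|\le\pi/h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cauchy}]
Both sides vanish at $t=0$, so let $t\ne0$. With $z=\ii t$, the left side of \eqref{eq:H} is analytic in $\varepsilon$ on $|\varepsilon|\le R'/|t|$ and is bounded there by $2e^{t^2/4}$. Cauchy's estimate gives $|H_r(\ii t)|\le2(|t|/R')^re^{t^2/4}$.

If $|t|\le R'/2$, the series converges at $\varepsilon=1$ to $a(\ii t)e^{t^2/2}\E e^{\ii tW}$. Its tail from $r=M$ is at most $4(|t|/R')^Me^{t^2/4}$.

If $|t|>R'/2$, then $(|t|/R')^r\le2^{-r}(2|t|/R')^M$ for $r<M$. So the partial sum is at most $4(2|t|/R')^Me^{t^2/4}$, while the term with the indicator is at most $2e^{-t^2/4}$. This proves the pointwise bound. The last claim follows from $\int_{\mathbb R}|t|^me^{-t^2/4}dt=2^{m+1}\Gamma((m+1)/2)$.
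\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invert}]
First let $u>0$. Let $\zeta$ be the sum of two uniform variables on $[0,1]$, independent of each other and of $W$. Its characteristic function $\omega$ satisfies $|\omega(s)-1|\le|s|$ and $\int|\omega|=2\pi$. Put $\tau=e^{-\gamma N}$ and $W^\pm=W\pm\tau\zeta$. Fourier inversion and Fubini's theorem give
\[
J^\pm:=\E\big[e^{-uW^\pm}\one\{W^\pm\ge0\}\big]=\frac1{2\pi}\int_{\mathbb R}\frac{\omega(\pm\tau t)\,\E e^{\ii tW}}{u+\ii t}\,dt .
\]
The range $|t|>R/2$ contributes at most $Ce^{-2\gamma N}/\tau=C\tau$. On the remaining range, replacing $\omega$ by $1$ costs at most $C\tau$. Since $0<\zeta\le2$,
\[
e^{-2u\tau}J^-\le\E[e^{-uW}\one\{W>0\}]\le\E[e^{-uW}\one\{W\ge0\}]\le e^{2u\tau}J^+ .
\]
As $0\le J^\pm\le1$, both middle terms are within $C\sqrt Ne^{-\gamma N}$ of the truncated integral. This is at most $Ce^{-cN}/(1+u)$. For $u<0$, apply the version with strict inequality to $(-W,-u)$ and change $t$ to $-t$.
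\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\sigma^2=\operatorname{Var}X$. Take $m_1=0$ and $m_j=-y_j\sigma(1/T_1+1/T_j)^{1/2}$, where the $y_j>0$ will not depend on $T$. The means tend to zero, so for large $T$ the assumptions hold with $K$ depending only on $X$.

As $T\to\infty$, a quadratic expansion of the rate function at the mean gives $L_j\to y_j^2/2$ and $u_j\to y_j$. Thus $V\to\sum_j\phi(y_j)/y_j$. By the central limit theorem, $1-P\{CS\}\to P(Y_j\ge y_j\text{ for some }j)$. Here the $Y_j$ are jointly normal and standard, with correlations $\sqrt{\rho_i\rho_j}$ and $\rho_j=p_j/(p_1+p_j)$. It suffices to prove both inequalities strictly for these limits.

Let $s\ge2$ attain the maximum in $B$. Put $r=p_{(s)}/p_1$ and $\rho=r/(1+r)$. Define $w$ by $\bP(w)=1/(2s)$, and let $y=w\sqrt{1+r}$. Set $y_j=y$ for the $s$ sub-optimal alternatives with the largest ratios. The other $y_j$ can be taken so large that their contributions to both limits are negligible.

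The $s$ retained variables have correlations at least $\rho$. By Slepian's (1962) inequality, lowering the correlations of standard normal variables cannot decrease the probability that their maximum exceeds $y$. We may therefore replace them by $Y_j'=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi_j$, $1\le j\le s$, with $\xi,\xi_1,\dots,\xi_s$ independent standard normal. Let $N=\#\{j:Y_j'\ge y\}$.

Given $Y_1'\ge y$, the event $\xi\ge\sqrt\rho\,y$ has probability at least $1/2$. Given such a value of $\xi$, the other $Y_j'$ exceed $y$ independently, each with probability at least $\bP(\sqrt{1-\rho}\,y)=1/(2s)$. Hence $P(N\ge2\mid Y_1'\ge y)\ge(1-e^{-1/4})/2>0.11$. Since $\one\{N\ge1\}\le N-\frac12N\one\{N\ge2\}$,
\[
P(N\ge1)\le0.945\,s\bP(y)\le0.945\,s\phi(y)/y .
\]
This is the second inequality.

For the first, note that $y\ge w>2/3$, and that $e^{x^2/2}\bP(x)$ is decreasing by \eqref{eq:mills}. The standard bound $\phi(y)/y\le(1+y^{-2})\bP(y)$ gives
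\[
s\phi(y)/y\le\tfrac{13}4\,s\bP(w)\,e^{-rw^2/2}=\tfrac{13}8\,e^{-rw^2/2}.
\]
The ratio $w^2/(2\log s)$ is positive for $s\ge2$ and tends to one as $s\to\infty$. It is thus at least an absolute $c_0>0$, and $rw^2/2\ge c_0B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alloc}]
We use two consequences of \eqref{eq:mills}. For $0\le y\le w$ and $0\le\theta\le1$,
\begin{equation}\label{eq:gaussfacts}
\bP(w)\le\bP(w-y)\,e^{-yw/2},\qquad\bP(\sqrt\theta\,w)\le\bP(w)^\theta .
\end{equation}
The first holds because $e^{x^2/2}\bP(x)$ decreases. For the second, $x\bP(x)/\phi(x)$ increases, so $x\mapsto-\log\bP(\sqrt x)$ is concave; it is also positive at zero.

Let $L=\log(1/\alpha)$, which we may take large in terms of $K$. In this proof put
\[
r_j=\frac{\sigma_1^2T_j}{\sigma_j^2T_1},\qquad w_j=\frac{(m_1-m_j)\sqrt{T_j}}{\sigma_j}=u_j\sqrt{1+r_j},\qquad r_0=8(1+K^2).
\]
Since $P_j=\bP(u_j)\le\alpha$, we have $L\le\log(1/P_j)\le u_j^2$. Let $\mathcal G$ be the set of $j\in[k]_-$ with $r_j\le r_0$ and $r_j\log(\alpha/P_j)\le L/16$. Call the other sub-optimal alternatives \emph{donors}. Every donor has $r_ju_j^2\ge L/16$.

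\emph{Step 1: the union bound is tight on $\mathcal G$.} Nelson's (1973) inequality states that $\|\E[f(Y)\mid\xi]\|_2\le\|f(Y)\|_{1+\rho}$ when $\xi$ and $Y$ are jointly normal and standard, with squared correlation $\rho$. With $\rho=r_j/(1+r_j)$ and $f$ an indicator, it gives $\|q_j\|\le P_j^{1-r_j/(1+2r_j)}$. For $j\in\mathcal G$,
\[
\frac{r_j\log(1/P_j)}{1+2r_j}\le\frac{(r_j+1/16)L}{1+2r_j}\le\Big(\frac12-c_1\Big)L,\qquad c_1=\frac7{16(1+2r_0)}.
\]
Thus $\|q_j\|\le P_j\alpha^{c_1-1/2}$. Let $N=\#\{j\in\mathcal G:\bar X_j\ge\bar X_1\}$. By the Cauchy-Schwarz inequality,
\[
(\E N)^2\le\alpha\,\E N^2\le\alpha\,\E N+\alpha^{2c_1}(\E N)^2 .
\]
Hence $\sum_{j\in\mathcal G}P_j=\E N\le\alpha/(1-\alpha^{2c_1})$.

\emph{Step 2: donors rarely exceed $m_1$.} Let $z=\sqrt L/16$ and $S=\sum_{j\in[k]_-}\bP(w_j-z\sqrt{r_j})$. The event $\bar X_1\le m_1-z\sigma_1/\sqrt{T_1}$ has probability $\bP(z)\ge e^{-z^2}$. By \eqref{eq:exact}, $\alpha\ge e^{-z^2}(1-e^{-S})$. As $\alpha e^{z^2}\le1/2$, this gives $S\le2\alpha e^{z^2}$. A donor has $z\sqrt{r_j}\le w_j$ and $\sqrt{r_j}\,w_j\ge4z$. By \eqref{eq:gaussfacts},
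\begin{equation}\label{eq:donors}
\sum_{\text{donors}}\bP(w_j)\le Se^{-2z^2}\le2\alpha^{1+1/256}.
\end{equation}

\emph{Step 3: reallocation.} Rank the donors by decreasing $T_j$, and let $\eta_s=(L^2+s)^{-1/2}$. The donor $j$ of rank $s$ passes a fraction of its replications to alternative 1. The fraction is $1/2$ if $s<L^2$ and $r_j>r_0$, and is $\eta_s$ otherwise. Primes refer to the new allocation. Clearly $P_j'\le P_j$ on $\mathcal G$. There are three kinds of donor.

If $s<L^2$ and $r_j>r_0$, then $T_1',T_j'\ge T_j/2$. So $u_j'^2\ge w_j^2/(2+2K^2)\ge4u_j^2\ge4L$, and $P_j'\le\alpha^2$.

If $s<L^2$ and $r_j\le r_0$, then $P_j\le\alpha^{1+1/(16r_0)}$ because $j\notin\mathcal G$. Also $u_j'^2\ge(1-1/L)u_j^2$. By \eqref{eq:gaussfacts}, $P_j'\le P_j^{1-1/L}\le e^2\alpha^{1+1/(16r_0)}$.

If $s\ge L^2$, each of the first $s$ donors gives at least $\eta_sT_j$. Hence $r_j'\le K^2/(s\eta_s)\le2K^2\eta_s$, and
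\[
u_j'^2=w_j^2\,\frac{1-\eta_s}{1+r_j'}\ge(1-\theta)w_j^2,\qquad\theta:=3K^2\eta_s\le1 .
\]
Use \eqref{eq:gaussfacts}, and then \eqref{eq:elem} with $y_0=\alpha^2/s^2$. Since $\eta_s(L+\log s)\le2$, we obtain $P_j'\le\bP(w_j)^{1-\theta}\le C(\bP(w_j)+\alpha^2/s^2)$.

There are fewer than $L^2$ donors of the first two kinds. Summing all cases with Step 1 and \eqref{eq:donors} gives $U'\le\alpha(1+C\alpha^c)$.

\emph{Step 4: the minimizer.} In the new allocation $P_j'\le2\alpha$, so $u_j'^2\ge L$ and $V_j'\le2P_j'$. By Example~\ref{ex:gauss} and $(2\ell+1)!!\le(\ell+1)^{\ell+1}$, the value of $V^{(\ell)}$ there is at most
\[
U'\Big(1+2\big((\ell+1)/L\big)^{\ell+1}\Big)\le\alpha\Big(1+\big(C(\ell+1)/L\big)^{\ell+1}\Big),
\]
where \eqref{eq:elem} absorbs $\alpha^c$. For even $\ell$, every allocation has $1-P\{CS\}\le U\le V^{(\ell)}$. So the last display bounds the error probability of $\bm p^{(\ell,T)}$. Let $\alpha\downarrow\alpha^*$.
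\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integral}]
Write $\alpha=1-P\{CS\}$. Let $\Delta$ denote a bound of the form $(C(\ell+1)/n)^{\ell+1}$, where $C$ may grow from line to line. By the hypothesis on $n$, we may assume that $n$ is large and $\Delta$ is small. By \eqref{eq:elem}, $Ce^{-cn}\le\Delta$.

\emph{Step 0: log-concave outputs.} A standardized log-concave variable $Y$ has density at most one and satisfies $P(|Y|>y)\le e^{1-y}$ (Lov\'asz and Vempala 2007, Section 5). Tilting preserves log-concavity, so every tilted law has exponential tails and the domain of $\Lambda_i$ is open. For $x$ interior to the support, $\lambda x-\Lambda_i(\lambda)$ is upper semicontinuous and tends to $-\infty$ as $|\lambda|\to\infty$. Hence $\lambda_i(x)$ exists, and Lemma~\ref{lem:tilt}(b) holds with an absolute $\delta$.

For $|t|\ge\delta/2$, real $\theta$ and $0<b<1$, the set $\{|y|\le2:\operatorname{dist}(ty-\theta,2\pi\mathbb Z)\le b\}$ has length at most $Cb$. Since $P(|Y|\le2)\ge3/4$, a small absolute $b$ gives $\E\cos(tY-\theta)\le(1+\cos b)/2$. Thus $|\E e^{\ii tY}|\le e^{-c}$. Plancherel's identity gives $\int|\E e^{\ii tY}|^2dt\le2\pi$. Therefore, for $T_i\ge2$,
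\begin{equation}\label{eq:lc}
\int_{|t|>\delta\sqrt{T_i}/2}|\E e^{\ii tY_{i,x}}|\,dt\le Ce^{-cT_i}
\end{equation}
with absolute constants.

\emph{Step 1: the tails.} Fix $j\in[k]_-$ and $x\in D'$. Under Assumption~\ref{ass:mixed}, $|x^\circ-x|\le K/(2n)$, so $x^\circ\in D$. Under Assumption~\ref{ass:lc}, we may assume that $x$ is interior to the support of $X_j$. Put $Y=Y_{j,x^\circ}$, which is $R$-regular with $R=\delta\sqrt{T_j}$. Tilting to $x^\circ$ gives
\[
q_j(x)=\one\{u<0\}+e^{-T_jI_j(x^\circ)}J,\qquad J=\E\big[e^{-uY}(\one\{Y\ge0\}-\one\{u<0\})\big].
\]
We claim that, for $u\ne0$,
\begin{equation}\label{eq:J}
\left|J-\frac1{2\pi}\int_{|t|\le R/2}\frac{a(\ii t)\,\E e^{\ii tY}}{u+\ii t}\,dt\right|\le\frac{Ce^{-cT_j}}{1+|u|}.
\end{equation}
Under Cram\'er's condition this is Lemma~\ref{lem:invert}, as $|u|\le C\sqrt{T_j}$. Under Assumption~\ref{ass:lc} it follows for every $u\ne0$ from Fourier inversion and \eqref{eq:lc}.

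In the lattice case, $Y$ lives on $\eta(\mathbb Z+\frac12)$, and $P(Y=y)=\frac\eta{2\pi}\int_{|t|\le\pi/\eta}e^{-\ii ty}\E e^{\ii tY}dt$ at those points. Summing a geometric series shows that $J$ equals the integral term in \eqref{eq:J} taken over $|t|\le\pi/\eta$. On the strip $|\operatorname{Im}y|\le\pi$,
\[
|\sinh(y/2)|^2=\sinh^2(\operatorname{Re}y/2)+\sin^2(\operatorname{Im}y/2)\ge|y|^2/\pi^2 .
\]
So $a$ is analytic with $|a|\le2$ on $|\operatorname{Im}z|\le\pi/\eta$. Decrease $\delta$, in terms of $K$, so that $R\le\pi/\eta$. The lattice version of Lemma~\ref{lem:tilt}(d) bounds the range $R/2<|t|\le\pi/\eta$ by $Ce^{-cT_j}$. Since $|u|\le C\sqrt{T_j}$, this proves \eqref{eq:J}.

Now apply Lemma~\ref{lem:cauchy} with $R'=R$, together with \eqref{eq:esscher}, \eqref{eq:elem} and $(1+|u|)/|u+\ii t|\le1+1/|t|$. For every $M\ge1$,
\begin{equation}\label{eq:JM}
|J-J_M|\le\frac{(CM/T_j)^{M/2}}{1+|u|}.
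\end{equation}
The argument treats $u$ as a free parameter. Letting $u\downarrow0$ with $Y$ fixed extends \eqref{eq:JM} to $u=0$.

If $u\ge0$, then $J_1=a(0)\mathcal E_0(u)\ge c/(1+u)$, because $\eta u\le C$. So \eqref{eq:JM} with $M=1$ gives $J\ge c/(1+u)$. If $u<0$, then $q_j(x)\ge P(\bar X_j\ge m_j)\ge1/4$ by the Berry-Esseen theorem. In both cases, \eqref{eq:JM} with $M=2\ell+2$ yields
\begin{equation}\label{eq:qrel}
|\hat q_j(x)-q_j(x)|\le\Delta\,q_j(x).
\end{equation}
The projection onto $[0,1]$ can only reduce the error.

\emph{Step 2: the product.} The function $F(\bm q)=1-\prod_j(1-q_j)$ is nondecreasing in each coordinate on $[0,1]^{k-1}$. Moreover, $F(\theta\bm q)\ge\theta F(\bm q)$ for $\theta\in[0,1]$. To see this, take independent events with probabilities $q_j$ and keep each one independently with probability $\theta$. If some event occurs, the first that occurs is kept with probability $\theta$. By \eqref{eq:qrel}, $\hat{\bm q}\ge(1-\Delta)\bm q$ and $\bm q\ge\hat{\bm q}/(1+\Delta)$. Hence
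\begin{equation}\label{eq:Qrel}
(1-\Delta)Q(x)\le1-\prod_{j\in[k]_-}(1-\hat q_j(x))\le(1+\Delta)Q(x),\qquad x\in D'.
\end{equation}

\emph{Step 3: the best alternative.} If $X_1$ is lattice, or under Assumption~\ref{ass:lc}, set $X^\pm=\bar X_1$. Otherwise set $X^\pm=\bar X_1\pm\tau\zeta$, with $\zeta$ as in the proof of Lemma~\ref{lem:invert} and $\tau=e^{-\gamma T_1}$. Here $\gamma$ is chosen by Lemma~\ref{lem:tilt}(d) so that $|\E e^{\ii tY_{1,x}}|\le e^{-2\gamma T_1}$ for $|t|>\delta\sqrt{T_1}/2$ and $x\in D$. Let $f^\pm$ be the $\nu$-density of $X^\pm$. For $x\in D'$ in the support of $\nu$, we claim that
\[
f^\pm(x)=\frac{\sqrt{T_1}\,e^{-T_1I_1(x)}}{2\pi\sigma_1(x)}\left(\int_{|t|\le\delta\sqrt{T_1}/2}\E e^{\ii tY_{1,x}}dt+\mathcal O(e^{-cT_1})\right).
\]
Without smoothing, this follows from tilting to $x$ and Fourier inversion. The outer range is bounded by the lattice version of Lemma~\ref{lem:tilt}(d) or by \eqref{eq:lc}.

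With smoothing, only $|\bar X_1-x|\le2\tau$ contributes to $f^\pm(x)$. Tilting then shows that $f^\pm(x)$ is $e^{-T_1I_1(x)}(1+\mathcal O(T_1\tau))$ times the density of $\bar Z_{1,x}\pm\tau\zeta$ at $x$. The inversion integral for that density carries the factor $\omega(\pm\tau't)$, where $\tau'=\tau\sqrt{T_1}/\sigma_1(x)$. Its outer range contributes at most $Ce^{-2\gamma T_1}/\tau'$, and dropping $\omega$ on the inner range costs at most $C\tau'$. This proves the claim.

Lemma~\ref{lem:cauchy} with $a\equiv1$ and $M=2$ shows that the bracket is $\sqrt{2\pi}+\mathcal O(1/T_1)$. With $M=2\ell+2$ it then gives
\begin{equation}\label{eq:frel}
|\hat f(x)-f^\pm(x)|\le\Delta\,f^\pm(x).
\end{equation}

\emph{Step 4: truncation.} We show that
\begin{equation}\label{eq:trunc}
\E\big[Q(X^-)\one\{X^-\notin D'\}\big]\le Ce^{-cn}\alpha .
\end{equation}
Under Assumption~\ref{ass:lc} the left side is zero. Otherwise put $d=1/(8K)$, so that $D'=[\underline m-4d,m_1+4d]$ and $\bar X_1-d\le X^-\le\bar X_1$. Note that $Q$ is nonincreasing.

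By Chernoff's bound, the region above $D'$ contributes at most $Q(m_1+4d)e^{-cT_1}$. On the other hand, \eqref{eq:exact} gives $\alpha\ge Q(m_1+4d)/2$.

The region below $D'$ contributes at most $P(\bar X_1\le\underline m-3d)\le e^{-T_1I_1(\underline m-3d)}$. Chebyshev's inequality gives $Q(\underline m-d)\ge q_2(\underline m-d)\ge1/2$. Tilt alternative 1 to $x=\underline m-2d$, and restrict to $|\bar Z_{1,x}-x|\le2\sigma_1(x)/\sqrt{T_1}\le d$, an event of probability at least $3/4$. This gives
\[
\alpha\ge\tfrac12P(\bar X_1\le\underline m-d)\ge\tfrac14\exp\{-T_1I_1(\underline m-2d)-C\sqrt{T_1}\}.
\]
By convexity, $I_1(\underline m-3d)-I_1(\underline m-2d)\ge d\,|\lambda_1(\underline m-2d)|\ge c$. So \eqref{eq:trunc} holds.

\emph{Step 5: conclusion.} Since $Q$ is nonincreasing, $\E Q(X^+)\le\alpha\le\E Q(X^-)$. With \eqref{eq:trunc},
\[
\int_{D'}Qf^+d\nu\le\alpha\le\int_{D'}Qf^-d\nu+Ce^{-cn}\alpha .
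\]
By \eqref{eq:Qrel} and \eqref{eq:frel}, $A_\ell$ lies between $(1-\Delta)^2$ and $(1+\Delta)^2$ times each of the two integrals. Therefore $(1-\Delta)^3\alpha\le A_\ell\le(1+\Delta)^2\alpha$, and enlarging $C$ completes the proof.
\end{proof}

\end{document}
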